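# RATES OF CONVERGENCE FOR THE PRIME PROJECTION AND CONTRACTION METHOD WITHOUT A LOWER BOUND ON THE STEP-SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The step-sizes of the prime projection and contraction method of He and Sun can tend to zero, and its rate of convergence was left open for this reason. We prove that, up to logarithmic terms, it has the rates of the methods designed to replace it. For a solvable problem with a continuous pseudomonotone mapping, we bound the number of iterations in terms of the modulus of continuity, independently of the dimension. For a Lipschitz mapping the bound is $O(\varepsilon^{-2})$, and if an error bound also holds, the convergence is R-linear. This covers every solvable linear program and monotone linear complementarity problem. The results extend from boxes to closed convex sets by re-using the normal vector of the preceding projection. The same device gives an explicit Polyak step for composite convex minimization with known optimal value, which attains the rates of the unaccelerated proximal gradient method.

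## 1. Introduction

He [8] introduced a projection and contraction (PC) method for monotone linear complementarity problems, and Sun [21] extended it to continuous pseudomonotone mappings on a box. Both methods construct a hyperplane separating the iterate from the solutions. They delete the components of its normal that are blocked by active bounds, and compute a step of Polyak type along the remaining vector. Following [22], we call them the *prime* methods.

Their step-sizes have no positive lower bound. He [9, 10] and Sun [22] noted that no rate could be given, and replaced the step by one that is bounded below for Lipschitz mappings. For modified steps of this kind, linear convergence [9, 10, 20] and an $O(1/N)$ ergodic rate [1] are known. Xiu [23] gave a necessary and sufficient condition for global linear convergence of a class of PC methods on affine problems. In the experiments of [22] the prime method was only slightly slower than its replacement, but we know of no rate that explains this.

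We show that a lower bound on the step-size is not needed. For solvable pseudomonotone problems, the unmodified prime method has the following properties.

* If the mapping is Lipschitz, then at every time either a fixed fraction of the past steps exceed a fixed positive number, or the residual is already exponentially small (Theorem 1).
* Under continuity alone, the stopping test of [22] is met within a number of iterations given by the modulus of continuity (Theorem 2). For Lipschitz mappings this is $O(\varepsilon^{-2})$, the order known for extragradient methods [3].
* For Lipschitz mappings with an error bound, convergence is R-linear after a logarithmic delay (Theorem 3).

The same theorems hold on any closed convex set for a new explicit step-size. Unlike the method of [19], it needs no projection onto the intersection of that set with a half-space. Section 4 applies this step to composite convex minimization. Section 5 shows that neither the exponent 2 nor the delay can be improved for these methods. For monotone problems, anchored methods have better residual rates [5]; our subject is the hyperplane step itself.

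The proofs rest on one observation. A very short step either keeps most of its speed, and then reduces a gap function by a fixed factor, or it is largely stopped by the constraints, and then reduces the speed by a fixed factor. The idea of following a product of two such quantities comes from Radzik's analysis of Newton's method for fractional optimization [16].

Let $X\subset R^n$ be nonempty, closed and convex, with projection $P_X$ and normal cone $N_X(x)$. Let $F:X\to R^n$ be continuous. The problem is

$$x-P_X[x-F(x)]=0. \tag{1.1}$$

Its solution set $X^*$ consists of the points $x^*\in X$ with $F(x^*)^T(u-x^*)\ge0$ for all $u\in X$. In Sections 2 and 3 we assume that $X^*\neq\emptyset$ and that $F$ is *pseudomonotone*: for $x,y\in X$, $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge0$. Consequently

$$F(y)^T(y-x^*)\ge0\qquad\text{for all } y\in X,\ x^*\in X^*. \tag{1.2}$$

## 2. Basic Preliminaries

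Fix $s>0$. For $x\in X$ and $\beta>0$ put

$$e(x,\beta)=x-P_X[x-\beta F(x)],\qquad \varphi(x,\beta)=F(x)^Te(x,\beta),\qquad E(x)=\sqrt{\varphi(x,s)/s}.$$

For $s=1$, the inequality $E(x)\le\varepsilon$ is the stopping test of [22]. We write $\ln^+t=\max\{\ln t,0\}$.

**Lemma 1** (see [2]). *For every $z\in R^n$, $z-P_X(z)\in N_X(P_X(z))$. For $x\in X$, the function $\beta\mapsto\|e(x,\beta)\|/\beta$ is nonincreasing.*

The first assertion gives

$$\|e(x,\beta)\|^2\le\beta\varphi(x,\beta). \tag{2.1}$$

Hence $E(x)\ge\|e(x,s)\|/s$, and $E$ vanishes exactly on $X^*$. We also use Fukushima's regularized gap function [6],

$$G(x,\beta)=\max_{u\in X}\Big\{F(x)^T(x-u)-\frac{\|x-u\|^2}{2\beta}\Big\}=\varphi(x,\beta)-\frac{\|e(x,\beta)\|^2}{2\beta}.$$

**Lemma 2.** *Let $0<b\le\beta\le s$, $x\in X$, $\nu\in N_X(x)$ and $h(x)=\sqrt{2G(x,b)/b}$. Then*

$$E(x)\le\sqrt{\varphi(x,\beta)/\beta}\le h(x)\le\|F(x)+\nu\|,$$

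$$\varphi(x,\beta)\ge \tfrac b2h(x)^2,\qquad \|e(x,b)\|\le b\,h(x).$$

*Proof.* The quotient $G(x,\beta)/\beta$ is the maximum of $F(x)^Tv-\|v\|^2/2$ over $\{v: x-\beta v\in X\}$, and this set shrinks as $\beta$ grows. By Lemma 1, therefore,

$$\frac{\varphi(x,\beta)}{\beta}=\frac{G(x,\beta)}{\beta}+\frac{\|e(x,\beta)\|^2}{2\beta^2}$$

is nonincreasing in $\beta$. By (2.1), $\varphi(x,b)\le 2G(x,b)$. These facts give the first two inequalities and the bound on $e(x,b)$.

Since $\nu^T(x-u)\ge0$ for $u\in X$, we have $G(x,b)\le b\|F(x)+\nu\|^2/2$. Finally, $\varphi(x,\beta)\ge G(x,\beta)\ge G(x,b)$. ∎

**Lemma 3** [13, 17]. *If $X$ is polyhedral, $F$ is affine and $X^*\ne\emptyset$, there are $\tau_0,\varepsilon_0>0$ such that $\mathrm{dist}(x,X^*)\le\tau_0\|e(x,s)\|$ whenever $\|e(x,s)\|\le\varepsilon_0$.*

In this case, on each bounded subset of $X$ we have $\mathrm{dist}(x,X^*)\le\tau E(x)$ for some $\tau$.

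We recall the two prime algorithms as they are named in [22]. Their parameters are $\eta,\alpha\in(0,1)$ and $0<\Delta_1\le\gamma_k\le\Delta_2<2$. At $x^k\notin X^*$, both take for $\beta_k$ the largest $\beta\in\{s,s\alpha,s\alpha^2,\dots\}$ with

$$[F(x^k)-F(x^k-e(x^k,\beta))]^Te(x^k,\beta)\le(1-\eta)\varphi(x^k,\beta). \tag{2.2}$$

Such a $\beta$ exists, because $F$ is continuous and $\varphi(x,\beta)\ge\|e(x,\beta)\|\,\|e(x,s)\|/s$. Put

$$e^k=e(x^k,\beta_k),\qquad g^k=F(x^k-e^k),\qquad \pi_k=\eta\varphi(x^k,\beta_k). \tag{2.3}$$

**ALGORITHM A** sets $x^{k+1}=P_X[x^k-\gamma_k\pi_kg^k/\|g^k\|^2]$. It is closely related to the hyperplane projection method of [11].

**ALGORITHM B**, for a box $X$, uses $g_B^k$ in place of $g^k$. The vector $g_B^k$ is obtained by setting $g^k_i$ to zero when $x_i^k$ is at its lower bound and $g_i^k\ge0$, or at its upper bound and $g_i^k\le0$.

## 3. Algorithms and Convergence Properties

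We analyse a scheme that contains ALGORITHM B.

**ALGORITHM E**

Given $x^0\in X$ and $\nu^0\in N_X(x^0)$, for instance $\nu^0=0$. For $k=0,1,\dots$, while $x^k\notin X^*$:

1. Determine $\beta_k,e^k,g^k,\pi_k$ by (2.2) and (2.3).
2. Choose a number $q_k$ with
$$\mathrm{dist}(0,\,g^k+N_X(x^k))\le q_k\le\|g^k+\nu^k\|. \tag{3.1}$$
3. Take $\gamma_k\in[\Delta_1,\Delta_2]$ and set
$$t_k=\frac{\gamma_k\pi_k}{q_k^2},\qquad x^{k+1}=P_X[x^k-t_kg^k],\qquad \nu^{k+1}=\frac{x^k-x^{k+1}}{t_k}-g^k.$$

By Lemma 1, $\nu^{k+1}\in N_X(x^{k+1})$, so Step 2 is always possible. If the algorithm stops, we extend $\{x^k\}$ by its last term.

**Remark 1.** On a box, the left side of (3.1) is $\|g_B^k\|$, and $P_X[x^k-tg^k]=P_X[x^k-tg^k_B]$ for all $t>0$. So the smallest choice of $q_k$ gives exactly ALGORITHM B, in which $\nu^k$ serves only for the analysis. The largest choice, $q_k=\|g^k+\nu^k\|$, is the new step-size. It is available on any $X$ without an additional projection or evaluation of $F$.

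From (1.2) and (2.2), for all $x^*\in X^*$,

$$\eta\varphi(x^k,\beta_k)\le\pi_k\le\varphi(x^k,\beta_k),\qquad \pi_k\le (g^k)^Te^k,\qquad \pi_k\le(g^k)^T(x^k-x^*). \tag{3.2}$$

We use the notation

$$\ell_k=t_kq_k,\quad r_k=\|F(x^k)+\nu^k\|,\quad d_k=\mathrm{dist}(x^k,X^*),\quad \lambda=\Delta_1\eta,\quad \sigma=1-\Delta_2/2.$$

The letter $C$ denotes positive constants that depend only on $\eta,\alpha,\Delta_1,\Delta_2$. Within one iteration we drop the index $k$, mark the index $k+1$ by a plus sign, and put $m=x-x_+$.

**Lemma 4.** *We have $q>0$, $\ell\le2\|e\|$, and $\|m\|=\theta\ell$ for some $\theta\in[0,1]$. Moreover $g^Tm\ge\theta^2\ell q$, and for all $u\in X$ and $x^*\in X^*$,*

$$\|x_+-u\|^2\le\|x-u\|^2-2t\,g^T(x-u)+\ell^2, \tag{3.3}$$

$$\|x_+-x^*\|^2\le\|x-x^*\|^2-\sigma\ell^2. \tag{3.4}$$

*Proof.* The left inequality of (3.1) gives $g^T(x-u)\le q\|x-u\|$ for $u\in X$. Taking $u=x-e$, we get $0<\pi\le q\|e\|$. Hence $q>0$ and $\ell=\gamma\pi/q\le2\|e\|$.

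By Lemma 1, $(m-tg)^T(u-x_+)\le0$ for $u\in X$. The choice $u=x$ gives $\|m\|^2\le t\,g^Tm\le\ell\|m\|$, which proves the assertions about $m$. For general $u$,

$$\begin{aligned}\|x_+-u\|^2&=\|x-u\|^2-\|m\|^2+2m^T(u-x_+)\\&\le\|x-u\|^2-2t\,g^T(x-u)+2\ell\|m\|-\|m\|^2 .\end{aligned}$$

This implies (3.3). Inequality (3.4) follows from (3.2) and $t\pi=\ell^2/\gamma$. ∎

Let $\Omega\subset X$ be a convex set containing the iterates and all trial points of the line search. By (3.4), it can be chosen compact. Suppose that for some $L\ge1/s$ and $\delta\ge0$,

$$\|F(x)-F(x')\|\le L\max\{\|x-x'\|,\delta\}\qquad\text{for } x,x'\in\Omega. \tag{3.5}$$

The case $\delta=0$ is Lipschitz continuity. Define

$$b=\frac{\alpha(1-\eta)}{L},\qquad K=\frac sb,\qquad \Lambda=1+2\ln(13K),\qquad c_0=\frac{\lambda}{320},\qquad c=\frac{c_0}{\Lambda}. \tag{3.6}$$

Note that $K>1$, $\Lambda>6$, $\lambda<2$ and $L\le1/b$. With $h$ as in Lemma 2, put

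$$h_k=h(x^k),\qquad W_k=h_k\,r_k^{\Lambda},\qquad \bar e_k=\sqrt{\beta_k\varphi(x^k,\beta_k)}.$$

Call iteration $k$ *short* if

$$\bar e_k\le c\,b\,q_k\qquad\text{and}\qquad \ell_k\le c_0\,b\,h_k, \tag{3.7}$$

and *long* otherwise. The next lemma is the main step of the paper.

**Lemma 5.** *Suppose that (3.5) holds, $x^k\notin X^*$ and $\delta\le c_0bE(x^k)$. Then $\beta_k\ge b$, and:*

(i) *if iteration $k$ is short, then $W_{k+1}\le\exp(-\lambda/32)\,W_k$;*

(ii) *if it is long, then $W_{k+1}\le \exp(\Lambda^2/2)\,W_k$, and*

$$\ell_k\ge\lambda c\,b\,E(x^k),\qquad t_k\ge\lambda c^2b/K .$$

*Proof.* Write $E=E(x)$.

*The line search.* For a trial value $\beta\le s$, put $\varphi=\varphi(x,\beta)$ and $\bar e=\sqrt{\beta\varphi}$. By (2.1) and Lemma 2, $\bar e\ge\|e(x,\beta)\|$ and $\bar e\ge\beta E$. So the left side of (2.2) is at most

$$L\max\{\bar e^2,\delta\bar e\}\le\varphi\max\{L\beta,\ L\delta/E\}.$$

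Since $L\delta/E\le Lb\le1-\eta$, every $\beta\le(1-\eta)/L$ passes the test. Hence $\beta_k\ge b$. From now on, $\beta=\beta_k$.

*Two one-step inequalities.* Put $\xi=\|g-F(x)\|$ and $\zeta=\max\{\ell,\delta\}/b$. By Lemma 2, $\delta\le\beta E\le\bar e\le Kbh$. Then (3.5) and Lemma 4 give

$$\xi\le\bar e/b\le Kh,\qquad \|F(x_+)-F(x)\|\le\zeta\le2\bar e/b\le2Kh. \tag{3.8}$$

We have

$$F(x_+)+\nu_+=m/t+[F(x_+)-F(x)]+[F(x)-g].$$

This identity and the right inequality of (3.1) show that

$$r_+\le\theta q+\xi+\zeta,\qquad q\le r+\xi. \tag{3.9}$$

Next let $e'=e(x_+,b)$, and insert $u=x_+-e'$ in the definition of $G(x,b)$:

$$G(x,b)\ge F(x)^Tm+G(x_+,b)-[F(x_+)-F(x)]^Te'-\frac{m^Te'}{b}-\frac{\|m\|^2}{2b}.$$

Multiply by $2/b$, and use $\|e'\|\le bh_+$ and $\|m\|\le b\zeta$. The result is

$$(h_+-2\zeta)^2\le h^2-\frac2bF(x)^Tm+5\zeta^2.$$

By Lemma 4, $F(x)^Tm\ge\theta\ell(\theta q-\xi)$. Therefore

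$$h_+\le\Big(\max\Big\{0,\ h^2-\frac2b\,\theta\ell(\theta q-\xi)\Big\}\Big)^{1/2}+5\zeta. \tag{3.10}$$

Since $\ell/b\le\zeta$ and $h\le r$, (3.8)–(3.10) imply that every iteration, short or long, satisfies

$$r_+\le r+4Kh\le5Kr,\qquad h_+\le h\sqrt{1+4K^2}+10Kh\le13Kh. \tag{3.11}$$

*Short iterations.* By (3.7) and (3.8), $\xi\le cq$ and $\zeta\le2cq$. Also $\zeta\le c_0h$, because $\delta\le c_0bE\le c_0bh$. Then (3.9) gives $q\le r/(1-c)$ and

$$r_+\le(\theta+3c)q\le(\theta+5c)r.$$

Suppose first that $\theta<1/2$. Then $r_+\le\exp(-1/2)\,r$, and (3.11) gives

$$W_+\le13K\exp(-\Lambda/2)\,W=\exp(-1/2)\,W,$$

which is stronger than (i).

Suppose now that $\theta\ge1/2$. By (3.2) and Lemma 2,

$$\theta\ell(\theta q-\xi)\ge\frac{\ell q}8=\frac{\gamma\pi}8\ge\frac{\lambda bh^2}{16}.$$

So (3.10) gives $h_+\le(1-\lambda/16+5c_0)h$, while $r_+^\Lambda\le\exp(5c_0)\,r^\Lambda$. Since $10c_0=\lambda/32$, (i) follows.

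*Long iterations.* By (3.11), $W_+\le(13K)^{\Lambda+1}W\le\exp(\Lambda^2/2)\,W$. If $\bar e>cbq$, then

$$\ell\ge\frac{\lambda\varphi}{q}\ge\lambda cb\sqrt{\varphi/\beta}\ge\lambda cbE,\qquad t\ge\frac{\lambda\varphi}{q^2}\ge\frac{\lambda c^2b^2}{\beta}\ge\frac{\lambda c^2b}{K}.$$

Otherwise $\ell>c_0bh\ge\lambda cbE$. In this case $\pi\le\varphi\le Kbh^2$ gives

$$t=\frac{\ell^2}{\gamma\pi}\ge\frac{c_0^2b}{2K}\ge\frac{\lambda c^2b}{K}.\qquad ∎$$

**Lemma 6.** *Suppose that the hypotheses of Lemma 5 hold for $k=0,\dots,N-1$, and that $x^N\notin X^*$. If $J$ of these $N$ iterations are long, then*

$$N\le\frac{17\Lambda^2}{\lambda}J+\frac{64\Lambda}{\lambda}\ln^+\frac{r_0}{E(x^N)}. \tag{3.12}$$

*Proof.* By Lemma 2, $W_0\le r_0^{\Lambda+1}$ and $W_N\ge E(x^N)^{\Lambda+1}$. Multiplying the inequalities of Lemma 5 and taking logarithms, we obtain

$$\frac{\lambda}{32}(N-J)\le\frac{\Lambda^2}{2}J+(\Lambda+1)\ln^+\frac{r_0}{E(x^N)}.$$

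This implies (3.12). ∎

Our first theorem takes the place of the missing lower bound on the step-size.

**Theorem 1.** *Let $F$ be $L$-Lipschitz on $\Omega$, with $L\ge1/s$. For each $N\ge1$, at least one of the following holds:*

(a) $E(x^N)\le r_0\exp(-N/(C\Lambda))$;

(b) *at least $N/(C\Lambda^2)$ of the step-sizes $t_0,\dots,t_{N-1}$ are no smaller than $1/(C\Lambda^2sL^2)$.*

*If $F$ is monotone and* (b) *holds, then $\bar y=\sum_{k<N}t_k(x^k-e^k)\big/\sum_{k<N}t_k$ satisfies*

$$F(u)^T(\bar y-u)\le\frac{C\Lambda^4sL^2\,\|x^0-u\|^2}{N}\qquad\text{for all }u\in X.$$

*Proof.* Take $\delta=0$. If $E(x^N)>r_0\exp(-\lambda N/(128\Lambda))$, then (3.12) gives $J\ge\lambda N/(34\Lambda^2)$. Lemma 5(ii) then gives (b).

For the last assertion, put $y=x-e$. Since $2t\,g^Te\ge2t\pi\ge\ell^2$, inequality (3.3) and monotonicity give

$$2t\,F(u)^T(y-u)\le2t\,g^T(y-u)\le\|x-u\|^2-\|x_+-u\|^2.$$

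Sum over $k<N$ and use (b). ∎

The next theorem needs no Lipschitz condition.

**Theorem 2.** *Put $c_*=\alpha(1-\eta)\lambda/640$. Let $\varepsilon>0$, and let $0<\delta\le c_*s\varepsilon$ be such that*

$$x,x'\in\Omega,\ \ \|x-x'\|\le\delta\quad\Longrightarrow\quad\|F(x)-F(x')\|\le c_*\varepsilon.$$

*Such a $\delta$ exists whenever $\Omega$ is compact. Then $E(x^k)\le\varepsilon$ for some*

$$k\le1+C\Big(\frac{d_0}{\delta}\Big)^2\ln^4\frac{s\varepsilon}{\delta}+C\ln\frac{s\varepsilon}{\delta}\,\ln^+\frac{r_0}{\varepsilon}. \tag{3.13}$$

*Proof.* Subdividing segments in $\Omega$ shows that (3.5) holds with $L=2c_*\varepsilon/\delta\ge1/s$. For this $L$ we have $c_0b\varepsilon=\delta$ and $K=c_0s\varepsilon/\delta$. In particular, $\Lambda\le2\ln(s\varepsilon/\delta)$.

Suppose that $E(x^k)>\varepsilon$ for all $k\le N$. Then Lemmas 5 and 6 apply, and every long iteration has $\ell_k\ge\lambda cb\varepsilon=\lambda\delta/\Lambda$. By (3.4), $\sigma\sum\ell_k^2\le d_0^2$. Hence $J\le\Lambda^2d_0^2/(\sigma\lambda^2\delta^2)$. Substituting in (3.12) proves the claim. ∎

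If $F$ is $L$-Lipschitz with $L\ge1/s$, we may take $\delta=c_*\varepsilon/L$. The bound becomes

$$1+C\ln^4(2+sL)\Big(\frac{Ld_0}{\varepsilon}\Big)^2+C\ln(2+sL)\,\ln^+\frac{r_0}{\varepsilon}. \tag{3.14}$$

For a Hölder mapping of exponent $a\in(0,1)$, it is $O(\varepsilon^{-2/a}\ln^4(1/\varepsilon))$. The size of $F$, which can be arbitrarily large even at a solution, appears in these bounds only through $\ln r_0$.

**Theorem 3.** *Let $F$ be $L$-Lipschitz on $\Omega$, with $L\ge1/s$, and let $x^0\notin X^*$. Suppose that $d_k\le\tau E(x^k)$ for all $k$. Then*

$$d_k\le d_0\exp\Big(-\frac{k-k_0}{\kappa}\Big),\qquad \kappa=C\Lambda^4(1+L^2\tau^2),\qquad k_0=C\Lambda\ln\frac{\tau r_0}{d_0}. \tag{3.15}$$

*Moreover, $x^k$ converges to some $\bar x\in X^*$, and $\|x^k-\bar x\|\le2d_k$.*

*Proof.* By (3.4), $d_k$ is nonincreasing. By (3.4) and Lemma 5(ii), each long iteration multiplies $d_k^2$ by at most $\exp(-\vartheta)$, where $\vartheta=\sigma(\lambda cb/\tau)^2$.

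Let $d_N>0$, and put $D=\ln(d_0/d_N)$. Then $J\le2D/\vartheta$. Since $\tau r_0\ge d_0$ and $E(x^N)\ge d_N/\tau$, we also have

$$\ln^+\frac{r_0}{E(x^N)}\le\ln\frac{\tau r_0}{d_0}+D.$$

Now (3.12) gives

$$N\le\Big(\frac{34\Lambda^2}{\lambda\vartheta}+\frac{64\Lambda}{\lambda}\Big)D+\frac{64\Lambda}{\lambda}\ln\frac{\tau r_0}{d_0},$$

which is (3.15).

By (3.4), all iterates after $x^k$ lie within distance $d_k$ of a solution nearest to $x^k$. This proves the last assertion. ∎

**Remark 2.** Let $F(x)=Mx+F(0)$ with $M$ positive semidefinite. He's prime method [8] replaces Step 1 by

$$\beta=s=1,\qquad g=F(x)+M^Te,\qquad \pi=\varphi(x,1).$$

Then $g^Te=\pi+e^TMe\ge\pi$, and

$$g^T(x-x^*)=\pi+F(x^*)^T(x-e-x^*)+(x-x^*)^TM(x-x^*)\ge\pi.$$

So (3.2) holds, and $\|g-F(x)\|\le\|M\|\,\|e\|$. Lemmas 4–6 use Step 1 only through these properties and $\beta\ge b$. Hence the alternative in Theorem 1, the bound (3.14) and Theorem 3 hold for He's method. One takes $L=\max\{1,\|M\|\}$ and, say, $\eta=\alpha=1/2$ in the constants.

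Lemma 3, Theorem 3 and Remark 2 now settle the question raised in [9, 10, 22].

**Corollary.** *ALGORITHM E converges R-linearly from every starting point on every solvable problem with polyhedral $X$ and affine pseudomonotone $F$. In particular, ALGORITHM B and He's prime method converge R-linearly on every solvable monotone linear complementarity problem, including the primal-dual form of a solvable linear program.*

## 4. A Polyak Step for Composite Minimization

Polyak's step [15] adapts to the smoothness of an unconstrained convex function [7]. Under constraints it can lose this property, since the gradient need not vanish at a solution. Existing remedies solve a subproblem involving both a model of the objective and the constraint or regularizer [4, 18]. Adding a normal vector to the subgradient is the idea of conditional subgradient methods [12], for which we know of no rates on smooth problems. The argument of Section 3 supplies such rates in a simple form.

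Let $\Phi=f+H$, where $f:R^n\to R$ is convex and $H$ is proper, closed and convex. Assume that $\Phi$ attains its minimum, and that the minimum value $\Phi^*$ is known. Let $f'(x)$ be a selection of subgradients of $f$.

**ALGORITHM F**

Given $x^0$ and $\nu^0\in\partial H(x^0)$; one proximal step produces such a pair. While $v_k=\Phi(x^k)-\Phi^*>0$, set

$$r_k=\|f'(x^k)+\nu^k\|,\qquad t_k=v_k/r_k^2,$$

$$x^{k+1}=\mathrm{prox}_{t_kH}\big(x^k-t_kf'(x^k)\big),\qquad \nu^{k+1}=\frac{x^k-x^{k+1}}{t_k}-f'(x^k).$$

Thus $\nu^k\in\partial H(x^k)$ for all $k$. Each iteration uses one subgradient, one value of $\Phi$ and one proximal step. There is no line search. In this section $d_k$ is the distance from $x^k$ to the set of minimizers.

**Theorem 4.** *Suppose that $\|f'(x)-f'(x')\|\le L\|x-x'\|^a$ for distinct $x,x'\in\mathrm{dom}\,H$, where $a\in[0,1]$. Then for $N\ge1$,*

$$\min_{k\le N}v_k\le\max\Big\{\frac{16\,L\,d_0^{1+a}}{3N^{(1+a)/2}},\ \ r_0d_0\exp(-3N/16)\Big\}. \tag{4.1}$$

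*If $a=1$, $d_0>0$, and $v_k\ge\mu d_k^2/2$ for all $k$ with some $\mu>0$, then*

$$d_N\le d_0\exp\Big(-\frac{3N/8-\ln(2r_0/(\mu d_0))}{4L/\mu+3/2}\Big). \tag{4.2}$$

*Proof.* We may assume that $v_k>0$ for $k\le N$. Convexity gives $v_k\le r_kd_k$, so $r_k>0$. Put $g=f'(x)$, $\ell=tr=v/r$ and $m=x-x_+$, so that $m=t(g+\nu_+)$.

By monotonicity of $\partial H$, we have $\|m\|^2/t\le(g+\nu)^Tm\le r\|m\|$. Hence $\|m\|=\theta\ell$ with $\theta\in[0,1]$. For a minimizer $x^*$, the subgradient inequalities for $g$, $\nu_+$ and $\nu$ give

$$m^T(x_+-x^*)/t\ge v-(g+\nu)^Tm\ge v-r\|m\|.$$

Since $tv=\ell^2$, it follows that

$$\|x_+-x^*\|^2\le\|x-x^*\|^2-\|m\|^2-2\ell^2+2\ell\|m\|\le\|x-x^*\|^2-\ell^2. \tag{4.3}$$

Put $\chi=L\ell^a/r=L\ell^{1+a}/v$. The subgradient $g_++\nu_+=m/t+(g_+-g)$ of $\Phi$ at $x_+$ satisfies

$$r_+\le(\theta+\chi)r,\qquad v_+\le v-(g_++\nu_+)^Tm\le(1-\theta^2+\chi)v.$$

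Now $\theta(1-\theta^2)\le25/64$ and $1+\theta-\theta^2\le5/4$. Therefore

$$v_+r_+\le(5/8+\chi)^2\,vr\le\exp(2\chi-3/4)\,vr.$$

Multiplying these inequalities, and using $v_0\le r_0d_0$ and $r_N\ge v_N/d_N$, we get

$$\frac{3N}{8}\le\sum_{k<N}\chi_k+\ln\frac{r_0\sqrt{d_0d_N}}{v_N}. \tag{4.4}$$

Let $\varepsilon=\min_{k\le N}v_k$. By (4.3) and Hölder's inequality,

$$\sum_{k<N}\chi_k\le\frac{Ld_0^{1+a}N^{(1-a)/2}}{\varepsilon}.$$

The last term of (4.4) is at most $\ln(r_0d_0/\varepsilon)$. One of the two terms is at least $3N/16$, which gives (4.1).

Under the growth condition, (4.3) gives

$$\chi_k\le\frac{2L}{\mu}\Big(1-\frac{d_{k+1}^2}{d_k^2}\Big)\le\frac{4L}{\mu}\ln\frac{d_k}{d_{k+1}}.$$

The last term of (4.4) is then at most $\ln(2r_0/(\mu d_0))+\frac32\ln(d_0/d_N)$. This gives (4.2). ∎

Up to the exponentially small term, (4.1) has the order of Nesterov's universal primal gradient method [14], which uses a line search. ALGORITHM F does not use $L$, $a$ or $\mu$.

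## 5. Examples

We report no numerical experiments. The following examples are analysed by hand and show the limits of Theorems 1–3. In all of them $s=1$, and $S$ is the rotation of $R^2$ by a right angle. The linear part of $F$ is skew-symmetric, so (2.2) always accepts $\beta_k=1$.

**Example 1** (the steps can tend to zero). Let $X=[0,\infty)$, $F\equiv1$ and $0<x^0\le1$. Take $\gamma_k=\gamma$ with $\gamma\eta<1$, as in the experiments of [22]. ALGORITHM B gives

$$t_k=\gamma\eta x^k,\qquad x^{k+1}=(1-\gamma\eta)x^k.$$

Thus $\sum t_k<\infty$, and alternative (a) of Theorem 1 cannot be omitted.

**Example 2** (the exponents). Let $X=R^2\times[0,\infty)$ and $F(z,w)=(\omega Sz,1)$, with $0<\omega\le1/2$. This is the primal-dual form of a linear program, and $X^*=\{0\}$. Start at $(z^0,0)$ with $\|z^0\|=1$. Then $w^k=0$ for all $k$, and

$$E(x^k)=\omega\|z^k\|,\qquad g^k=(\omega Sz^k+\omega^2z^k,\ 1),\qquad \|z^{k+1}\|^2\ge(1-2t_k\omega^2)\|z^k\|^2 .$$

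In ALGORITHM E we have $q_k\ge\omega\|z^k\|$, so $t_k\le2$. With $\omega=1/(4\sqrt N)$, it follows that $E(x^k)\ge1/(5\sqrt N)$ for all $k\le N$. The exponent 2 in (3.14) is therefore exact.

In ALGORITHM A we have $t_k\le2\omega^2\|z^k\|^2$. Also $\|z^k\|\le1$, because Lemma 4 remains valid with $q_k=\|g^k\|$. Hence $\|z^{k+1}\|^{-2}\le\|z^k\|^{-2}+8\omega^4$, and

$$\|z^k\|\ge(1+8\omega^4k)^{-1/2}.$$

So ALGORITHM A converges only sublinearly on this fixed linear program. With $\omega=N^{-1/4}/2$, it has $E(x^k)\ge0.4\,N^{-1/4}$ for all $k\le N$.

Conversely, let $F$ be Lipschitz and bounded by $\bar F$ on $\Omega$. Then ALGORITHM A has $\ell_k\ge\lambda bE(x^k)^2/\bar F$, so by (3.4) it stops within $O(\varepsilon^{-4})$ iterations. Deleting the blocked components thus improves the worst-case exponent from exactly 4 to exactly 2.

**Example 3** (the delay). Let $X=R^2\times[0,\infty)^p$ with $p\ge2$, and let $F(z,w)=(Sz,f)$, where $f_i=3^{i/2}$. Start with $\|z^0\|=1$, $w_i^0=2^{-i}f_i$ and $\nu^0=0$. Then

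$$L=1,\qquad 1\le d_0\le2,\qquad r_0^2\le3^{p+1}.$$

With $T_k=\sum_{j<k}t_j$, we have $w_i^k=f_i\max\{2^{-i}-T_k,0\}$. It follows that $d_k\le E(x^k)$, so $\tau=1$.

Suppose that $T_k\le1/4$. Then $\|z^k\|\le1$, since each step multiplies $\|z\|^2$ by $(1-t)^2+t^2$. Let $j\le p$ be the largest index with $2^{-j}>T_k$. Then

$$q_k^2\ge3^j,\qquad \varphi(x^k,1)\le1+\sum_{i\le j}(3/2)^i\le3(3/2)^j .$$

Hence $t_k\le6\cdot2^{-j}\le6\max\{2T_k,2^{-p}\}$, and so $T_{k+1}\le13\max\{T_k,2^{-p}\}$.

By induction, $T_k\le2^{4k-p}\le1/4$ for $k\le(p-2)/4$. For these $k$ we have $\|z^k\|^2\ge1-2T_k\ge1/2$, and therefore $d_k\ge d_0/3$. So a delay of order $\ln r_0$ is necessary in (3.15), for every choice of the parameters $\gamma_k$ and $q_k$.

We do not know the best power of the logarithm in (3.13).
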